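# Time-Fuel-Optimal Cruise of an Aircraft with Inertia: Second-Order Accuracy of Zermelo's Navigation at Long Range on a Flight Level in Steady Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cruise models that lead to Zermelo's navigation identity let the aircraft acquire every change of the wind for free. We restore the missing inertial terms for an aircraft of variable mass on a flight level (an isobaric surface), in a steady wind slower than the aircraft.

We first take heading and airspeed as controls, with wind strain too weak to cancel the drag. We derive the exact heading law and show that Zermelo's identity survives only in winds that generate similarities. For constant specific fuel consumption and divergence-free wind, we find the sharp strain threshold for continuity of the optimal heading.

The main result concerns the full model, with bounded throttle and bank, turn drag and speed limits. Let the dimensionless fuel consumption δ be small, and let the first two derivatives of the wind be at most ε and ε², with ε small. The omitted force has order ε. Nevertheless, over a large range d ≤ 1/δ, the optimal costs with and without inertia differ by a relative amount O(1/d + ε²), uniformly in the wind and the cost index. The exponent 2 cannot be raised. The proof removes the first-order effect by displacing each flight along the flow of the wind.

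## I. Introduction

Flight planning seeks the route and speed that minimize a combination of time and fuel. Its standard model adds the wind to an air velocity whose dynamics ignore the wind. Newton's law, however, governs the ground velocity. An aircraft entering a stronger tailwind loses airspeed and must burn fuel to recover it.

The constant-speed problem goes back to Zermelo [2], and recent global methods retain his model [3], [4]. Throttle and mass dynamics were treated for straight cruise in [5] and, with wind, in [6]. Jafarimoghaddam and Soler [1] combined heading and throttle in an arbitrary spatial wind and showed that the optimal heading still obeys Zermelo's identity. The sequel [7] replaces the throttle by the airspeed as a control. Neither [1] nor [7] has a wind-gradient term in the airspeed equation.

Such terms are well known. They drive dynamic soaring [8] and the motion of neutrally buoyant particles [9]. Reduced flight models are usually assessed by singular perturbation expansions along a trajectory [10]. We know of no earlier comparison of the global optima, with and without these terms, that is uniform in the range. The difficulty is that an optimizer may exploit a small force all along the route. A direct estimate therefore gives only a relative error of first order in the wind gradient.

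We determine what remains of the conclusion of [1] on a flight level, in a steady wind slower than the aircraft.

* **The identity fails.** With heading and airspeed as controls, and strain too weak to cancel the drag, it holds only in similarity winds (Theorem 1). For constant specific consumption and divergence-free wind, a sharp strain threshold governs the onset of tacking (Theorem 2).
* **The cost is right to second order.** For slowly varying wind and small consumption, the first-order effect of inertia stays bounded as the range grows (Theorem 3). This holds for the full models and needs no uniqueness, second-order condition or assumed arc structure.
* **The second order is attained.** For constant specific consumption and one more bound on the wind, explicit integrals enclose the second-order term (Theorem 4). It is nonzero in a shear flow (Corollary 5).

Removing a total derivative by a change of variables is a classical idea of perturbation theory. Our contribution is to show that inertia has this form, with a change of variables that applies to global minimizers.

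## II. Problem Statement

Let $r\in\mathbb R^2$ be the position, $v$ the airspeed, $\chi$ the heading and $m$ the mass. Put $e=(\cos\chi,\sin\chi)$ and $e^\perp=(-\sin\chi,\cos\chi)$. For a wind $w(r)$, write

$$S=\tfrac12(Dw+Dw^T),\qquad \omega=\partial_xw_y-\partial_yw_x,\qquad A=Dw\,w,$$

$$s=e\cdot Se,\qquad b=e^\perp\cdot Se,\qquad s_\perp=e^\perp\cdot Se^\perp .$$

Zermelo's identity reads

$$\dot\chi=Z:=-e\cdot Dw\,e^\perp=\omega/2-b. \tag{1}$$

We measure mass by the initial mass $m_0$, speed by a reference cruise speed, and time by $m_0v_{\rm ref}/D_{\rm ref}$, where $D_{\rm ref}$ is a reference drag. Let $a(v,\log m)$ be the drag per unit mass. The thrust per unit mass is $f=\Pi T_{\max}/m$, with throttle $\Pi\in[0,1]$. The specific fuel consumption is $\delta c(v)$, where $\delta\approx0.004$ for an airliner.

The **kinematic model** of [1], with controls $\chi$ and $\Pi$, is

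$$\dot r=ve+w,\qquad \dot v=f-a,\qquad \dot m=-\delta c(v)fm. \tag{2}$$

Cruise is flown on a surface of constant pressure, which is slightly inclined. Air moving along it is accelerated by the tangential part of gravity, so that part equals $A$. It acts on the aircraft too. Neglecting the Earth's rotation, friction in the atmosphere and terms quadratic in the slope, Newton's law is

$$\ddot r=A+(f-a-\beta n^2)e+ne^\perp .$$

Here $n$ is the lateral acceleration produced by banking, and $\beta(v,\log m)n^2$ is the drag it induces. Substituting $\dot r=ve+w$ gives the **inertial model**

$$\begin{aligned}
\dot r&=ve+w, & \dot v&=f-a-\beta n^2-vs,\\
v\dot\chi&=n-v(b+\omega/2), & \dot m&=-\delta c(v)fm,
\end{aligned}\tag{3}$$

with controls $\Pi\in[0,1]$ and $|n|\le n_{\max}$. At fixed geometric height, the term $A$ would be absent from Newton's law. Our results cover that case only when $A=0$, as in parallel shear flows.

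In both models $v\in I=[v_{\min},v_{\max}]$. The values $r_0,r_f,v_0,v_f$ and $m(0)=1$ are given. The end headings and the final time are free. As in [1], up to units and an additive constant, the objective is

$$\mathcal J=\alpha t_f+(1-\alpha)(1-m(t_f)),\qquad 0\le\alpha\le1 .$$

Its infima for (2) and (3) are $J_{\rm kin}$ and $J_{\rm in}$. Set

$$d=|r_f-r_0|,\qquad q=\alpha+(1-\alpha)\delta,\qquad \bar\alpha=\alpha/q .$$

Thus $q$ is the scale of the cost per unit time. We use the following assumptions.

**(A1)** The functions $a,c,\beta$ are $C^2$ on $I\times\mathbb R$ and bounded with their first two derivatives. Moreover, $\beta\ge0$ and $n_{\max}>0$. The quantities $a$, $c$, $(ca)_{vv}$ and, for $m\le1$, $T_{\max}/m-a$ have positive lower bounds.

**(A2)** $w\in C^2$ and $|w|\le W$, where $0<W<v_{\min}$.

**(A3)** $|Dw|\le\varepsilon$ and $|D^2w|\le\varepsilon^2$.

Assumption (A1) says that the fuel flow is convex in the speed and that there is a thrust margin. The data are understood to be extended beyond the physical range of masses.

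Throughout, (A1) and (A2) hold, $0<\delta\le\varepsilon_0$ and $0<d\le1/\delta$. Assumption (A3), with $\varepsilon\le\varepsilon_0$, is imposed from Section III-B on. The constants $\varepsilon_0,d_0,K$ and those in $O(\cdot)$ then depend only on $I,a,c,\beta,T_{\max},n_{\max},W$. They do not depend on $\varepsilon$, $\delta$, $\alpha$, the wind or the boundary data.

### A. Compact Form Notation

We eliminate the throttle by a transformation of Kelley's type [11]:

$$\Gamma(v)=\int_{v_0}^vc,\qquad z=\log m+\delta\Gamma(v),\qquad g(v,z)=c(v)\,a\big(v,z-\delta\Gamma(v)\big).$$

For small $\delta$, $g_{vv}$ has a positive lower bound. Model (2) gives $\dot z=-\delta g$, and model (3) gives $\dot z=-\delta(g+cvs+c\beta n^2)$.

For $j=0,1$, define the **cruise problem** $(C_j)$ by

$$\dot r=ve+w,\qquad \dot z=-\delta(g+j\,cvs),\qquad z(0)=0. \tag{4}$$

Its controls are $v\in I$ and $\chi$, and its endpoints are $r_0,r_f$. Its cost is $\mathcal J$, with final mass $m_f=\exp(z(t_f)-\delta\Gamma(v_f))$. Problem $(C_0)$ is close to the surrogate of [7].

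We admit relaxed controls, that is, a probability measure on $(v,\chi)$ at each time, with mean denoted by $\langle\cdot\rangle$. Let $J_j$ be the optimal value. Dropping $c\beta n^2$ can only increase $z$, so

$$J_0\le J_{\rm kin},\qquad J_1\le J_{\rm in}. \tag{5}$$

For $j=1$ we require:

**(R)** $g+cvs$ lies between two positive constants.

Under (A3), condition (R) holds with uniform bounds. Until (A3) is imposed, $K$ may also depend on those bounds. The Hamiltonian is

$$\mathcal H=p\cdot(ve+w)-k(g+j\,cvs).$$

**Lemma 1.** *Problem $(C_j)$ has a minimizer. Each minimizer has co-states $p,k$ such that its control is supported on the maximizers of $\mathcal H$, and*

$$\dot p=-Dw^Tp+jk\langle cv\nabla s\rangle,\quad \dot k=\delta k\langle g_z\rangle,\quad k(t_f)=(1-\bar\alpha)m_f,\quad \max\mathcal H=\bar\alpha. \tag{6}$$

*With $\rho=|p|$,*

$$d/K\le t_f\le Kd,\qquad 1/K\le\rho\le K,\qquad (1-\bar\alpha)/K\le k\le K(1-\bar\alpha). \tag{7}$$

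Here and below, $\nabla$ is taken at fixed $\chi$.

*Proof.* The straight track takes time $O(d)$ and lowers $z$ by $O(\delta d)$. Since $-\dot z\ge\delta/K$, a flight lasting longer than a suitable multiple of $d$ is worse in both time and fuel. Also $t_f\ge d/(v_{\max}+W)$. The relaxed velocity sets are compact and convex, so Filippov's theorem gives a minimizer.

The maximum principle for relaxed controls [12] gives (6), with the right sides of its last two equations multiplied by some $\lambda_0\ge0$, and $(\lambda_0,p,k)\ne0$. If $\lambda_0=0$, then $k=0$ and $v_{\max}|p|+p\cdot w=0$, so $p=0$. We may therefore take $\lambda_0=1$.

The bounds on $k$ follow from $\delta t_f\le K$. Those on $\rho$ follow from $\max\mathcal H=\bar\alpha$, $W<v_{\min}$ and (R). ∎

## III. Classification of the Controls

### A. The Optimal $\chi(t)$ (Heading Angle)

Consider $(C_1)$ and put $\kappa=kc(v)$. For given $v$, the heading maximizes $p\cdot e-\kappa s$. Differentiating in $\chi$, and comparing $e$ with $-e$, gives

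$$p\cdot e^\perp=2\kappa b,\qquad p\cdot e\ge0. \tag{8}$$

Take an interval on which the control is ordinary and Lipschitz, $\kappa>0$ and $p\cdot e>0$. Set $\tau_*=\kappa/(p\cdot e)$. Then $y=p/\kappa=e/\tau_*+2be^\perp$ satisfies

$$\dot y=-Dw^Ty+v\nabla s-(\dot\kappa/\kappa)y .$$

Take the component along $e^\perp$ and use $\dot b=(s_\perp-s)\dot\chi+(ve+w)\cdot\nabla b$. This gives the exact replacement for (1):

$$\big[1-2\tau_*(s-s_\perp)\big](\dot\chi-Z)=\tau_*E, \tag{9}$$

$$E=v(e^\perp\cdot\nabla s-2e\cdot\nabla b)-2w\cdot\nabla b-2b(s_\perp+\dot\kappa/\kappa)+2(s-s_\perp)Z .$$

Let $s_0\pm\sigma$, with $\sigma\ge0$, be the eigenvalues of $S$. If $\varphi$ is the heading measured from the stretching axis, then

$$s=s_0+\sigma\cos2\varphi,\qquad s_\perp=s_0-\sigma\cos2\varphi,\qquad b=-\sigma\sin2\varphi .$$

**Theorem 1.** *Assume (R), and let $\Omega$ be open and connected. Identity (1) holds in $\Omega$ along all minimizers of $(C_1)$, for all $\alpha$ and all endpoints, if and only if $S$ is a constant multiple of the identity on $\Omega$. Equivalently, $w$ is there the sum of a translation, a rigid rotation and a uniform dilation.*

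*Proof.* For such a wind $e=p/\rho$ and $\dot p=-Dw^Tp$, which gives (1).

Conversely, fix $r_0\in\Omega$ and a heading $\chi_0$. Place $r_f$ in the direction of $v_{\max}e(\chi_0)+w(r_0)$ from $r_0$. Let $d\to0$ and $\alpha\uparrow1$, so that $0<k\to0$.

By (7) and (8), every maximizer eventually has $e$ close to $p/\rho$ and $\partial_v\mathcal H>0$. Thus $v=v_{\max}$, and the maximizing heading is unique, nondegenerate and $C^1$ in time. It is asymptotically constant along the flight, so the endpoint condition forces $\chi(0)\to\chi_0$.

Equations (1) and (9) give $E=0$ at $t=0$. In the limit, $E(r_0,\chi_0)=0$ for every $\chi_0$, with $v=v_{\max}$ and $\dot\kappa/\kappa=\delta g_z(v_{\max},0)$ independent of $\chi_0$.

As a function of the heading, $E$ is a trigonometric polynomial. Its fourth harmonic comes only from $-2bs_\perp+2(s-s_\perp)Z$ and equals $\sigma^2\sin4\varphi$. Hence $\sigma=0$ on $\Omega$. Then $E=v\,e^\perp\cdot\nabla s_0$, so $s_0$ is constant. Finally, $w-s_0r$ has zero strain and is therefore an infinitesimal rigid motion. ∎

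Strong strain can make the heading jump. The mechanism is the nonconvexity familiar from sailing and from direction-dependent speeds [13]. For constant $c$, define

$$\sigma_*=\min_{v\in I}\frac{g(v,0)}{c\,(3v+4W)} .$$

**Theorem 2.** *Let $c$ be constant.*

*(i) Assume (R) and $\operatorname{div}w=0$. Suppose that along a minimizer of $(C_1)$*

$$\sigma\,(3v+4|w|)<g(v,z)/c\qquad\text{for every }v\in I. \tag{10}$$

*Then its control is ordinary and continuous. In particular, this holds for all sufficiently short flights if $\sup\sigma<\sigma_*$.*

*(ii) For each $\sigma_0\in(\sigma_*,3\sigma_*)$ there is an analytic divergence-free wind with $|w|\le W$ and $\sigma\le\sigma_0$ having the following property. For $\alpha=0$ and all small $d$, no minimizer from $(0,0)$ to $(d,0)$ has an ordinary continuous heading.*

*Proof.* (i) The case $k=0$ is immediate, so let $k>0$. In the eigenbasis of $S$, the heading maximizes

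$$p_1e_1+p_2e_2-\kappa\sigma(2e_1^2-1),$$

which does not involve $v$.

If $p_2\ne0$, we maximize the strictly concave function $p_1e_1+|p_2|\sqrt{1-e_1^2}-2\kappa\sigma e_1^2$. The heading is then unique and has $e_2\neq0$. If $p_2=0$ and $|p_1|\ge4\kappa\sigma$, the unique heading is $e=p/\rho$.

In the remaining case $\rho<4\kappa\sigma$. There are two maximizers, with $e_1=p_1/(4\kappa\sigma)$, and the maximum is $\kappa\sigma(1+2e_1^2)\le3\kappa\sigma$. Hence

$$\max\mathcal H\le\kappa\max_{v\in I}\big[\sigma(3v+4|w|)-g/c\big]<0,$$

contrary to (6).

So the heading is unique. The speed is unique because $g_{vv}>0$, and a unique maximizer depends continuously on time.

(ii) Choose $0<W_0<W$ and $v_1\in I$ with $\sigma_0(3v_1+4W_0)>g(v_1,0)/c$. For large $\nu$, take

$$w=(W_0,0)+\frac{\sigma_0}{\nu}\big(\sin\nu x\cos\nu y,\,-\cos\nu x\sin\nu y\big).$$

Then $|w|\le W$ and $S=\sigma_0\cos\nu x\cos\nu y\,\operatorname{diag}(1,-1)$. Since $\sigma_0<3\sigma_*$, condition (R) holds for $z$ near $0$. There $z$ decreases, so a flight that leaves this range cannot return. Lemma 1 therefore applies for small $d$.

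Suppose that minimizers with continuous heading exist along a sequence $d\to0$. Along a subsequence, $(p,k)$ converges uniformly to a constant with $p\ne0$ and $k>0$. The controls approach the maximizers of the limiting Hamiltonian at $r=0$, $z=0$.

If the limiting heading is unique, the endpoint condition forces $e=(1,0)$. By the cases above, $p_2=0$ and $p_1\ge4\kappa\sigma_0$. Evaluating at $v_1$ gives

$$0=\max\mathcal H\ge\kappa\big[\sigma_0(3v_1+4W_0)-g(v_1,0)/c\big]>0,$$

which is impossible.

There are thus two limiting headings $\pm\chi_0$, with $\sin\chi_0\ne0$. A continuous heading must stay near one of them, and then $y(t_f)\ne0$. This is a contradiction. ∎

As $W\to0$, the threshold tends to one third of the smallest strain that can cancel the drag.

### B. The Optimal $v(t)$ (Airspeed)

From now on (A3) holds. Define

$$\Psi(\rho,k,z)=\max_{v\in I}\big(\rho v-kg(v,z)\big),\qquad \tau=\frac{k\,c(V)}{\rho}, \tag{11}$$

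where $V(\rho,k,z)$ is the maximizer.

If $k$ is below a fixed positive constant, the $v$-derivative of the maximized function is at least $\rho/2$, and $V=v_{\max}$. Above that constant the function is uniformly strongly concave. In either case, a small change of its derivative moves every maximizer by at most a proportional amount. Hence $V,\tau,\Psi$ are bounded and Lipschitz on the range (7), and $\Psi_\rho=V$.

**Lemma 2.** *The following hold along a minimizer of $(C_j)$.*

*(a) $\dot p=O(\varepsilon)$, $\ \dot k,\dot z=O(\delta)$, and $\dot V,\dot\tau=O(\varepsilon+\delta)$.*

*(b) For $j=0$: $v=V$, $e=p/\rho$, $\dot\chi=Z$ and $\dot\rho=-s\rho$. For $j=1$, every maximizer $(v,e)$ is within $O(\varepsilon)$ of $(V,p/\rho)$. For either $j$ and any $(v,e)$ that close,*

$$\bar\alpha+kg=\rho(v+e\cdot w)+O(\varepsilon),\qquad \rho\,e\cdot w=\bar\alpha-\Psi+O(\varepsilon). \tag{12}$$

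*(c) Let $\Lambda(\rho,k,z)$ have supremum and Lipschitz constant $O(1)$. Over any subinterval of the flight,*

$$\int\Lambda\,\dot\rho\,dt=O(1),\qquad \int\dot\tau\,(\bar\alpha-\Psi)\,dt=O(1). \tag{13}$$

*Proof.* Part (a) and the statements for $j=0$ follow from (4), (6) and (7).

For $j=1$, (8) gives $e=p/\rho+O(\varepsilon)$. Then $\partial_v\mathcal H=\rho-kg_v+O(\varepsilon)$, so $v=V+O(\varepsilon)$. Equation (12) follows from $\max\mathcal H=\bar\alpha$.

For (c), let $B(\rho,k,z)$ be the primitive of $\Lambda$ in $\rho$ from a fixed point of the range (7). It is bounded, and $\dot B=\Lambda\dot\rho+O(\delta)$. Since $\delta t_f\le K$, the first estimate follows. For the second, integrate by parts, use $\dot\Psi=V\dot\rho+O(\delta)$, and take $\Lambda=\tau V$. ∎

### C. The Controls $\Pi(t)$ and $n(t)$ (Throttle and Bank)

Let $U$ satisfy $\frac12(v_{\min}-W)\le|U|\le2(v_{\max}+W)$. Since $|w|<v$, the wind triangle

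$$U=\theta\,(v\hat e+w),\qquad\theta>0,\quad|\hat e|=1,$$

has a unique solution, smooth in $(U,w,v)$. If $U=M(ve+w)+\Delta$, with $M$ near $1$ and $\Delta$ small, differentiation of $|U-\theta w|=\theta v$ gives

$$\theta=M+\frac{e\cdot\Delta}{v+e\cdot w}+O(|\Delta|^2),\qquad \hat e=e+O(|\Delta|). \tag{14}$$

A track $R(t)$ with $\dot R$ in this range, together with a schedule $\hat v(t)\in I$, therefore defines a flight. Its elapsed time is $\int\theta\,dt$.

**Lemma 3.** *There is $\eta_0>0$ such that this flight can be flown in both (2) and (3) whenever $\dot R$ and $\hat v$ are $\eta_0$-Lipschitz and $\varepsilon\le\eta_0$.*

*Proof.* The heading and airspeed change at rates $O(\eta_0)$. The equations of motion then require $n=O(\eta_0)$ and $f=a+O(\eta_0)$, and the mass is found by integrating its equation. By (A1), these controls are admissible for small $\eta_0$. ∎

## IV. Comparison of the Optimal Costs

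### A. Displaced Flights

Fix a minimizer of $(C_j)$, and let $\Phi_\ell$ be the flow of $w$ for time $\ell$. For a bounded Lipschitz function $\ell(t)$, put

$$R(t)=\Phi_{\ell(t)}(r(t)).$$

A steady wind is invariant under its own flow, that is, $D\Phi_\ell(r)\,w(r)=w(R)$. Hence

$$\dot R=D\Phi_\ell(r)\,\langle ve\rangle+(1+\dot\ell)\,w(R), \tag{15}$$

and (A3) gives $D\Phi_\ell=\mathrm{Id}+\ell\,Dw(r)+O(\varepsilon^2)$.

To meet the boundary conditions, choose a smooth cutoff $\psi$ with values in $[0,1]$. It vanishes at $0$ and $t_f$, equals $1$ on the **middle part** $[L,t_f-L]$, and has first two derivatives $O(1/L)$. We use $\ell=0$ and $\ell=\pm\psi\tau$, so the endpoints never move.

For flights of (2) or (3), we use the schedule

$$\hat v=\psi V+(1-\psi)v_{\rm end}, \tag{16}$$

where $v_{\rm end}$ is $v_0$ near the start and $v_f$ near the end.

We fix $L$ large, then $\varepsilon_0$ small, and then $d_0$ large, so that $d\ge d_0$ implies $t_f\ge2L$. Then $\dot R$ lies in the range of Section III-C. The two end parts contribute $O(1)$ to every integral below. So does any integrand of size $O(\delta)$.

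Write the minimizer's equation as $\dot z=-\delta F(t,z)$, with $F(t,\zeta)=\langle g(v,\zeta)+j\,cvs\rangle$.

**Lemma 4.** *Let a second flight, of cost $\hat{\mathcal J}$, be parametrized by the same $t$, with clock rate $\theta=O(1)$. Let its fuel variable satisfy $\dot{\hat z}=-\delta\hat F(t,\hat z)$ and $\hat z(0)=0$, where $\hat F,\hat F_\zeta,\hat F_{\zeta\zeta}=O(1)$. Put $h=\hat F(t,z)-F(t,z)$.*

*Suppose that $\hat F_\zeta-F_\zeta=O(\varepsilon+\delta)$ on the middle part, and that $|\int_0^th|\le K(1+\varepsilon^id)$ for all $t$, where $i=1$ or $2$. Then*

$$\frac{\hat{\mathcal J}-J_j}{q}\le\int_0^{t_f}\big[\bar\alpha(\theta-1)+kh\big]dt+K(1+\varepsilon^{i+1}d). \tag{17}$$

*Proof.* The function $Y=(z-\hat z)/\delta$ satisfies

$$\dot Y=h+\hat F(t,z-\delta Y)-\hat F(t,z).$$

Gronwall's inequality and $\delta t_f\le K$ give $|Y|\le K(1+\varepsilon^id)$. Hence $\delta Y=O(\delta+\varepsilon^i)$.

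Since $\dot k=\delta kF_\zeta$, we have $\frac{d}{dt}(kY)=kh+O(\delta+\varepsilon^{i+1})$ on the middle part. On the end parts this derivative is $O(1)$. Finally,

$$\frac{1-\alpha}{q}\,(m_f-\hat m_f)=\frac{1-\alpha}{q}\,m_f\big(1-\exp(-\delta Y(t_f))\big)\le k(t_f)Y(t_f).$$

Adding the cost of the time difference proves (17). ∎

### B. Cancellation of the First Order

**Theorem 3.** *Assume (A1)–(A3), $\varepsilon,\delta\le\varepsilon_0$ and $d_0\le d\le1/\delta$. For every $\alpha\in[0,1]$ and all $v_0,v_f\in I$,*

$$|J_{\rm in}-J_{\rm kin}|\le Kq\,(1+\varepsilon^2d),\qquad \frac{|J_{\rm in}-J_{\rm kin}|}{J_{\rm kin}}\le K\Big(\frac1d+\varepsilon^2\Big). \tag{18}$$

*Moreover, the ground track of any minimizer of $(C_0)$ can be flown in the inertial model at a cost of at most $J_{\rm in}+Kq(1+\varepsilon^2d)$. Outside two end parts of bounded duration, this flight obeys Zermelo's identity, with $n=v\omega$.*

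*Proof.* **Step 1: flying the Zermelo track.** Take a minimizer of $(C_0)$, with $\ell=0$ and the schedule (16). By Lemma 2, $\dot r$ and $\hat v$ have Lipschitz constants $O(\varepsilon+\delta+1/L)$, so Lemma 3 applies. On the middle part, $\theta=1$ and the heading is unchanged.

In model (2), $h=0$ on the middle part. Lemma 4 with $i=2$, together with (5), gives

$$J_0\le J_{\rm kin}\le J_0+Kq(1+\varepsilon^3d). \tag{19}$$

In model (3), $n=v(Z+b+\omega/2)=v\omega$ on the middle part, so $h=cvs+O(\varepsilon^2)$. Since $\dot\rho=-s\rho$,

$$kc\,vs=-\tau V\dot\rho .$$

Its integral is bounded by (13). Lemma 4 with $i=1$ shows that the cost of this flight satisfies

$$J_{\rm in}\le\hat{\mathcal J}\le J_0+Kq(1+\varepsilon^2d). \tag{20}$$

**Step 2: no inertial flight gains at first order.** Take a minimizer of $(C_1)$. Write $v$ for its mean speed and $e$ for the direction of its mean air velocity. Its control is supported on a set of diameter $O(\varepsilon)$, by Lemma 2(b). The means of $ve$, $g$ and $cvs$ therefore equal their values at this pair $(v,e)$, up to $O(\varepsilon^2)$.

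Displace the track downstream with $\ell=\psi\tau$, and fly it at airspeed $v(t)$. This is an admissible flight of $(C_0)$. On the middle part, (15) gives

$$\dot R=ve+w(R)+\Delta,\qquad \Delta=\tau v\,Dw\,e+\dot\tau\,w+O(\varepsilon^2+\delta).$$

Since $w(R)=w(r)+O(\varepsilon)$, formula (14) yields

$$\theta-1=\frac{\tau vs+\dot\tau\,e\cdot w}{v+e\cdot w}+O(\varepsilon^2+\delta).$$

Multiply by $\bar\alpha+kg$. Using (12) and $\rho\tau=kc(v)+O(\varepsilon)$, we obtain

$$(\bar\alpha+kg)(\theta-1)=kc\,vs+\dot\tau(\bar\alpha-\Psi)+O(\varepsilon^2+\delta).$$

The displaced flight has $\hat F=\theta g$, so $h=(\theta-1)g-cvs+O(\varepsilon^2)$. The inertial term therefore cancels from the integrand of (17):

$$\bar\alpha(\theta-1)+kh=\dot\tau(\bar\alpha-\Psi)+O(\varepsilon^2+\delta).$$

On the middle part, $h$ and $\hat F_\zeta-F_\zeta$ are $O(\varepsilon+\delta)$. Lemma 4 with $i=1$, then (13) and (5), give

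$$J_0\le J_1+Kq(1+\varepsilon^2d)\le J_{\rm in}+Kq(1+\varepsilon^2d). \tag{21}$$

**Step 3: conclusion.** Estimates (19)–(21) prove the first bound in (18) and the statement about the track.

Every flight of (2) has $t_f\ge d/K$ and $-\log m(t_f)\ge\delta(d/K-K)$. For large $d_0$ and $\delta d\le1$, this gives $J_{\rm kin}\ge qd/K$, which proves the relative bound. ∎

### C. The Second Order for Constant Specific Consumption

Define

$$Q=(e^\perp\cdot Dw\,e)^2+e\cdot DA\,e .$$

For any minimizer of $(C_j)$ with its co-states, put

$$\mathcal G_j=\frac12\int_0^{t_f}kc\,v\,\tau\,Q\,dt .$$

Along the chosen minimizer of $(C_0)$, also put

$$\mathcal B=\int_0^{t_f}kc\,\beta\,v^2\omega^2\,dt .$$

The term $\mathcal G_j$ is the saving due to inertia, and $\mathcal B$ is the cost of banking.

**Theorem 4.** *In addition to the assumptions of Theorem 3, let $c$ be constant, $w\in C^3$ and $|D^3w|\le\varepsilon^3$. Then*

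$$-\mathcal G_1-K(1+\varepsilon^3d)\le\frac{J_{\rm in}-J_{\rm kin}}q\le-\mathcal G_0+\mathcal B+K(1+\varepsilon^3d). \tag{22}$$

*The upper bound is achieved by displacing the optimal track of $(C_0)$ upstream, with $\ell=-\psi\tau$.*

*Proof.* For constant $c$, the heading maximizes $p\cdot e-j\kappa s$, independently of $v$. For small $\varepsilon$ the maximizer is unique, and the maximum is some $\tilde\rho=\rho+O(\varepsilon)$. Thus the control is ordinary, with $v=V(\tilde\rho,k,z)$, and

$$0\le\Psi-(\rho v-kg)\le(\rho-\tilde\rho)(V-v)=O(\varepsilon^2). \tag{23}$$

By (6) and $\rho\tau=kc$,

$$\dot\rho=-\rho s+O(\varepsilon^2),\qquad\dot\tau=\tau s+O(\varepsilon^2+\delta). \tag{24}$$

Let $\xi(\ell)=D\Phi_\ell(r)e$ and $M(\ell)=|\xi|$. With primes denoting $\ell$-derivatives, $\xi'=Dw\,\xi$ and $\xi''=DA\,\xi$. Hence $M'(0)=s$, $M''(0)=Q$ and $M'''=O(\varepsilon^3)$, so

$$M=1+\ell s+\tfrac12\ell^2Q+O(\varepsilon^3),\qquad M'=s+\ell Q+O(\varepsilon^3). \tag{25}$$

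The ratio $M'/M$ is the strain at $R$ in the direction of $\xi$.

On the middle part take $\ell=\pm\tau$, and fly the displaced track at airspeed $v$. Equation (15) becomes

$$\dot R=M\big(v\,\xi/M+w(R)\big)+\eta\,w(R),\qquad \eta=1+\dot\ell-M .$$

By (24) and (25), $\eta=O(\varepsilon^2+\delta)$. Formula (14) gives

$$\theta-1=\dot\ell-\frac{\eta\,v}{v+e\cdot w}+O(\varepsilon^3+\delta).$$

Multiplying by $\bar\alpha+kg$ and using (12), (23) and (25), we find

$$(\bar\alpha+kg)(\theta-1)=\pm\dot\tau(\bar\alpha-\Psi)\pm kc\,vs+\tfrac12kc\,v\tau Q+O(\varepsilon^3+\delta). \tag{26}$$

*Lower bound.* Take $j=1$ and the plus sign, and regard the displaced flight as a flight of $(C_0)$. Then $h=(\theta-1)g-cvs$. By (24),

$$h=(\tau g-cv)s+O(\varepsilon^2+\delta)=\Lambda\dot\rho+O(\varepsilon^2+\delta),\qquad \Lambda=\frac{cV-\tau g(V,z)}{\rho}.$$

By (13), Lemma 4 applies with $i=2$. Equations (26) and (13) then give

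$$(J_0-J_1)/q\le\mathcal G_1+K(1+\varepsilon^3d).$$

Together with (5) and (19), this is the lower bound.

*Upper bound.* Take $j=0$, the minus sign and the schedule (16). Now $\dot\tau=\tau(s+\delta g_z)$ exactly, so $\ddot\tau=O(\varepsilon^2+\delta)$. By (15), $\ddot R=O(\varepsilon+\delta+1/L)$, and Lemma 3 gives a flight of (3).

On the middle part, $\dot R=ve+w(R)+\Delta$, where $\Delta=v(D\Phi_\ell-\mathrm{Id})e+\dot\ell\,w(R)$. Since $D^2\Phi_\ell=O(\varepsilon^2)$, we have $\Delta=O(\varepsilon+\delta)$ and $\dot\Delta=O(\varepsilon^2+\delta)$.

The new heading is a smooth function of $(e,\Delta,w(R),v)$ that equals $e$ when $\Delta=0$. It therefore turns at rate $Z+O(\varepsilon^2+\delta)$, and $n=v\omega+O(\varepsilon^2+\delta)$.

By (14), $\theta=M+O(|\eta|)$ and $\hat e=\xi/M+O(|\eta|)$. The strain $\hat s$ on the new flight thus satisfies

$$\theta\hat s=M'(-\tau)+O(\varepsilon|\eta|)=s-\tau Q+O(\varepsilon^3+\delta).$$

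Consequently,

$$h=(\theta-1)g+cv(s-\tau Q)+c\beta v^2\omega^2+O(\varepsilon^3+\delta).$$

In particular $h=-\Lambda\dot\rho+O(\varepsilon^2+\delta)$, so Lemma 4 again applies with $i=2$. By (26), its integrand is

$$-\dot\tau(\bar\alpha-\Psi)-\tfrac12kc\,v\tau Q+kc\,\beta v^2\omega^2+O(\varepsilon^3+\delta).$$

Equations (13) and (5) finish the proof. ∎

## V. Case Study

### A. Crossing a Shear Flow

**Corollary 5.** *Let $c$ be constant, $\sup(2a\beta)<1$, $\alpha=0$, and*

$$w=(0,\,u\sin\varepsilon x),\qquad u=\min(W,1).$$

*For small $\varepsilon,\delta$ and each $x_f\in[d_0,1/(2\delta)]$, there is a destination $(x_f,y_f)$, at distance $d\le2x_f$ from $r_0=0$, such that*

$$J_{\rm kin}-J_{\rm in}\ge q\,(\varepsilon^2d/K-K).$$

*Hence the exponent $2$ in (18) cannot be raised, even for divergence-free winds.*

*Proof.* Take the speed schedule of a still-air minimizer of $(C_0)$ over the distance $x_f$. Fly it in the given wind with $\chi=0$, and let $(x_f,y_f)$ be the endpoint. Then $|y_f|\le x_f$.

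This flight minimizes $(C_0)$. Indeed, every competitor has $\dot x\le\langle v\rangle$. Its speed schedule would therefore cover $x_f$ in still air with no more fuel.

Along the flight, $A=0$ and $Q=\omega^2=u^2\varepsilon^2\cos^2\varepsilon x$. Also $p\cdot w=0$, so $\rho v=kg$ and $\tau=v/a$. Thus

$$\mathcal G_0-\mathcal B=\int_0^{t_f}kc\,v^2\Big(\frac1{2a}-\beta\Big)u^2\varepsilon^2\cos^2(\varepsilon x)\,dt\ge\varepsilon^2d/K-K .$$

Theorem 4 gives the estimate. For the last claim, take $\delta\ll\varepsilon^2$ and $d$ of order $1/\delta$. ∎

For a parabolic polar, $a\beta$ is the product of the drag-to-weight and induced-drag-to-weight ratios. It is about $0.002$ for an airliner, well below $1/2$.

### B. Orders of Magnitude

For the medium-haul aircraft used in [1], at 10 km and in SI units,

$$D\approx0.612\,v^2+0.178\,m^2/v^2,\qquad C_s\approx1.055\times10^{-5}(1+v/441.5).$$

The product $C_sD$ is strictly convex in $v$, as (A1) requires. At $m=59\,000$ kg and $v=230$ m/s we obtain the following approximate values.

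| Quantity | Value |
|---|---|
| Units of time and length | 310 s, 71 km |
| $\delta$, and the range $1/\delta$ | 0.0037, 19 000 km |
| $d$ for the flight in [1] | 23 |
| $\varepsilon$ for its wind, over the flight region | 0.04 |
| $\tau=c/g_v$ at an unconstrained optimal speed | 240 s |
| Displacement $\tau\lvert w\rvert$ in a 40 m/s wind | 10 km |
| Strain allowed by (10) in a 70 m/s wind | $8\times10^{-4}\ \mathrm s^{-1}$ |

The strain in the case study of [1] is about ten times smaller than the last entry. These figures indicate scales only, since we have not evaluated $K$, $\varepsilon_0$ or $d_0$.

## VI. Conclusion and Future Works

On a flight level in a steady wind slower than the aircraft, inertia invalidates Zermelo's identity as an exact law of the cruise problem, except in similarity winds. When the wind varies slowly and the consumption is small, its first-order effect amounts to a displacement of the route along the wind. The model of [1] therefore gives the globally optimal cost to second order, up to a term that does not grow with the range.

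The two bounds in (22) are evaluated on different flights, and only the upper one includes turn drag. Closing this gap would determine the second-order coefficient in every wind. Time-dependent winds also remain open, because the Hamiltonian is then not conserved and the displacement time $\tau$ need not stay bounded.
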